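\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Hb}{\mathbb H}
\newcommand{\Ub}{\mathbb U}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Global Optimality of Spatio-Temporal Differential Dynamic Programming for Lipschitz Semilinear Fields with Noisy Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

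\begin{abstract}
We consider spatio-temporal differential dynamic programming (STDDP), for which Evans et al.\ state convergence to a stationary control when the set of controls is compact. We treat semilinear evolution equations whose distributed and boundary controls enter linearly, through a Hilbert--Schmidt kernel, and are penalized quadratically. The nonlinearity and the state costs have bounded Lipschitz derivatives. Suppose that every actuator carries white noise of any intensity $\sigma>0$, and that STDDP is run on adapted controls with exact conditional expectations and with a small learning rate or a line search. We prove that it converges linearly to the unique \emph{global} minimizer from every initial control. No convexity, compact control set, controllability or short horizon is needed. Dividing the optimality gap by four takes at most $\exp((1+o(1))m^2/\sigma^2)$ iterations as $\sigma\to0$, where $m$ is a Lipschitz constant of the state cost. This exponent is optimal within a factor of two. For the noise-free problem we prove linear convergence to the global minimizer when the value functional is semiconvex. Without that condition, slowly vanishing noise brings the expected cost to the global minimum.
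\end{abstract}

\section{Introduction}

Heat conduction, viscous flow and the propagation of nerve impulses are all modeled by fields that obey Partial Differential Equations (PDEs). Such fields are hard to steer. The state is infinite dimensional, the actuators are few, and nonlinear dynamics can make the cost a nonconvex function of the control even when the tracking objective is convex.

Differential Dynamic Programming (DDP) \cite{jm} improves a nominal control by solving a linear quadratic problem along its trajectory. Evans, So, Kendall, Liu and Theodorou \cite{evans} formulated it in Hilbert spaces, with distributed and boundary control, under the name STDDP. Their Theorem 8.1 and Corollary 8.1 state that small steps decrease the cost and that the iteration converges to a stationary control. They assume a compact set of controls and a contractive, positive definite linearized evolution. They give no rate, and a stationary control may be far from optimal. They name additive Gaussian noise as a direction for future work.

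Other deterministic results include local convergence of Newton methods \cite{hk,fz}, convergence to stationarity of a constrained discrete-time DDP \cite{xs}, and convergence of a reduced-order method for PDEs to a limit set \cite{sc}. Roulet et al.\ \cite{roulet} reach the global optimum in discrete time, but their linearized dynamics must be surjective in the control. This excludes a field with finitely many actuators.

For stochastic systems, the analyses of descent methods on adapted controls in \cite{kss,ss} give stationarity in general, and optimality under convexity assumptions. The policy gradient method of \cite{rsz} converges linearly under conditions such as a short horizon or strong dissipativity. Global optimality without convexity in the state is known for policy iteration \cite{howard} and for a policy gradient flow \cite{zl}. Those two results concern finite dimensional nondegenerate diffusions, and both methods use the value function of the current feedback law on the whole state space.

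This manuscript shows that STDDP, which only linearizes along its current trajectories, finds the global optimum once its actuators are noisy. We work with control-linear semilinear systems, a quadratic control cost and globally Lipschitz smooth data (Assumptions \ref{a:dyn} and \ref{a:cost}), with exact updates and learning rates that pass a sufficient decrease test. In this class we prove the following.
\begin{enumerate}
\item With actuator noise of any intensity $\sigma>0$, the squared gradient dominates the optimality gap with an explicit constant (Theorem \ref{t:pl}). Hence STDDP converges linearly to the unique global minimizer (Theorem \ref{t:main}). The exponential dependence of the rate on $\sigma^{-2}$ is unavoidable (Theorem \ref{t:lower}).
\item Without noise, the iterates are automatically precompact and their cluster points are stationary. If the value functional is semiconvex, they converge linearly to the global minimizer (Theorem \ref{t:main}).
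\item With slowly vanishing noise, they approach the set of global minimizers of the noise-free problem in probability, with no condition on the value functional (Corollary \ref{c:anneal}).
\end{enumerate}
To our knowledge, the gradient inequality and the rate in the first item are new in finite dimensions as well.

\section{Preliminaries and Problem Statement}

Let $T=[0,t_f]$. The state lies in a real separable Hilbert space $\Hb$, for example $L^2(D)$ for a spatial domain $D$. The stacked distributed and boundary control $U=(U_d,U_b)$ lies in a real separable Hilbert space $\Ub$, whose norm absorbs the control weights. Both norms are written $|\cdot|$. Let $A$ generate a strongly continuous semigroup $S(t)$ on $\Hb$. We consider mild solutions of
\begin{equation}\label{e:dyn}
\mathrm dX=\big(AX+F(t,X)+BU\big)\rd t+\sigma B\rd W+\Sigma\rd W',\qquad X(0)=X_0\in\Hb .
\end{equation}
Here $W$ is a cylindrical Wiener process on $\Ub$, and $\sigma\ge0$ is the intensity of the actuator noise. The independent cylindrical Wiener process $W'$ models any further additive disturbance, and $\Sigma=0$ is allowed. The maps $F$, $B$, $\Sigma$ may take values in a larger space to which the semigroup extends, and which $S(r)$ maps into $\Hb$ for $r>0$. This is how advection terms and boundary actuators enter. All data are jointly measurable.

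\begin{assumption}\label{a:dyn}
There are $C_0>0$, $\beta\in[0,1)$ and $\theta\in[0,\frac12)$ such that for $r\in(0,t_f]$ and $t\in T$:
\begin{enumerate}
\item[(i)] $\|S(r)B\|_{\rm HS}+\|S(r)\Sigma\|_{\rm HS}\le C_0r^{-\theta}$, in the Hilbert--Schmidt norm;
\item[(ii)] $x\mapsto S(r)F(t,x)$ is Fr\'echet differentiable on $\Hb$. Its value at $0$, its derivative and the Lipschitz constant of its derivative are bounded by $C_0r^{-\beta}$.
\end{enumerate}
\end{assumption}

Let $(\cF_t)$ be the augmented filtration of $(W,W')$ and let $\E_t=\E[\,\cdot\,|\cF_t]$. Controls belong to the Hilbert space $\cU$ of progressively measurable $\Ub$-valued processes with $\|U\|^2=\E\int_T|U_t|^2\rd t<\infty$. The cost functional and its infimum are
\begin{equation}\label{e:cost}
J(U)=\E\Big[\phi(X(t_f))+\int_T\Big(L(t,X(t))+\tfrac12|U_t|^2\Big)\rd t\Big],\qquad J^*=\inf_{\cU}J .
\end{equation}

\begin{assumption}\label{a:cost}
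The functionals $\phi$ and $L(t,\cdot)$ are Fr\'echet differentiable. Their values at $0$, their gradients and the Lipschitz constants of their gradients are bounded by $C_0$.
\end{assumption}

Both assumptions are in force throughout. The \emph{noise-free problem} has $\sigma=0$, $\Sigma=0$ and deterministic controls in $L^2(T;\Ub)$. We write $j$ for its cost and $j^*=\inf j$. Its value functional $V(t,x)$ is the infimum of the cost on $[t,t_f]$ from the state $x$.

\begin{remark}
The noise may be very degenerate. A field with one actuator needs one scalar Brownian motion. Section \ref{s:ex} verifies the assumptions for several PDEs.
\end{remark}

\section{Expansions of the Cost and Field}\label{s:exp}

Since the noise is additive, the system can be solved path by path. Let $\cX=C(T;\Hb)$. For $z\in\cX$, let $\mathbf X(z)$ be the solution $X$ of the first equation below, and let $G(z)$ be its state cost:
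\[
X(t)=z(t)+\int_0^tS(t-s)F(s,X(s))\rd s,\qquad G(z)=\phi(X(t_f))+\int_TL(t,X(t))\rd t .
\]
Define $(\cK u)(t)=\int_0^tS(t-s)Bu_s\rd s$, and the stochastic convolutions
\[
\zeta(t)=\int_0^tS(t-s)B\rd W_s,\qquad \zeta'(t)=\int_0^tS(t-s)\Sigma\rd W'_s .
\]
Because $\theta<\frac12$, the factorization method shows that $\zeta$ and $\zeta'$ have paths in $\cX$, and that their $\cX$-norms have moments of all orders \cite[Section 5.3]{dpz}. The solution of \eqref{e:dyn} is $\mathbf X(z^U)$, where
\[
z^U=S(\cdot)X_0+\cK U+\sigma\zeta+\zeta',\qquad\text{and}\qquad J(U)=\E\,G(z^U)+\tfrac12\|U\|^2 .
\]

\begin{lemma}\label{l:exp}
The following hold with constants depending only on $C_0,\beta,\theta,t_f$.
\begin{enumerate}
\item[(i)] The maps $\mathbf X$ and $G$ are well defined on $\cX$ and have bounded Lipschitz Fr\'echet derivatives.
\item[(ii)] The operator $\cK:L^2(T;\Ub)\to\cX$ is compact. On controls supported in an interval of length $\tau$, its norm is at most $C\tau^{1/2-\theta}$.
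\item[(iii)] For each $z\in\cX$, the pathwise gradient $\Psi(z)=\cK^*DG(z)\in L^2(T;\Ub)$ satisfies $|\Psi_t(z)|\le C(t_f-t)^{-\theta}$ for almost every $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Section \ref{S1} of the Supplementary Information.
\end{proof}

Fix any positive deterministic function $M\in L^2(T)$ such that, for every $z\in\cX$,
\begin{equation}\label{e:M}
|\Psi_t(z)|\le M(t)\quad\text{for almost every }t,\qquad\text{and set}\quad m^2=\int_TM(t)^2\rd t .
\end{equation}
Part (iii) provides such an $M$, independent of the noise.

The orthogonal projection of a square integrable process $f$ onto $\cU$ is $t\mapsto\E_tf_t$. By Lemma \ref{l:exp}, $J$ is therefore differentiable on $\cU$, with
\begin{equation}\label{e:grad}
\nabla J(U)_t=U_t+\E_t\Psi_t(z^U).
\end{equation}
This gradient is Lipschitz, with a constant independent of $\sigma$. Moreover
\begin{equation}\label{e:coer}
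J(U)\ge J(0)-m\|U\|+\tfrac12\|U\|^2 .
\end{equation}

\section{Optimal Distributed and Boundary Control Updates}

Let $U$ be the nominal control. A variation $u\in\cU$ produces the state variation $y=D\mathbf X(z^U)\cK u$, which is the mild solution of $\dot y=(A+F_X)y+Bu$, $y(0)=0$. The STDDP update $\delta U$ is the minimizer over $u\in\cU$ of
\begin{equation}\label{e:lq}
\begin{split}
\mathcal Q(u)=\E\Big[&\ip{\phi_X}{y(t_f)}+\tfrac12\ip{y(t_f)}{\hat\phi_{XX}y(t_f)}\\
&+\int_T\Big(\ip{L_X}{y}+\tfrac12\ip{y}{\hat L_{XX}y}+\ip{U}{u}+\tfrac12|u|^2\Big)\rd t\Big],
\end{split}
\end{equation}
where derivatives are evaluated on the nominal trajectory. For convex, twice differentiable costs, as in \cite{evans}, the weights $\hat\phi_{XX}$ and $\hat L_{XX}$ are the Hessians. In general we allow any adapted self-adjoint weights between $0$ and $C_0I$. Section \ref{s:rec} identifies $\delta U$ with the output of the backward and forward passes of \cite{evans}.

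With $g=\nabla J(U)$ we have $\mathcal Q(u)=\ip gu+\frac12\ip u{Hu}$, where $H$ is self-adjoint and $I\preceq H\preceq\Lambda I$. Take $\Lambda$ large enough to be also a Lipschitz constant of $\nabla J$. It depends only on $C_0,\beta,\theta,t_f$.

\begin{lemma}\label{l:desc}
The update is $\delta U=-H^{-1}g$. The number $\Delta=\ip g{H^{-1}g}$ satisfies $\Delta\ge\|\delta U\|^2$ and $\Delta\ge\|g\|^2/\Lambda$, and for all $\gamma\ge0$,
\[
\big|J(U+\gamma\,\delta U)-J(U)+\gamma\Delta\big|\le\tfrac12\Lambda\gamma^2\Delta .
\]
\end{lemma}
\begin{proof}
Minimizing $\mathcal Q$ gives the formula for $\delta U$. The bounds on $\Delta=\ip{\delta U}{H\delta U}=-\ip g{\delta U}$ follow from those on $H$. The Taylor remainder of $J$ is at most $\frac12\Lambda\gamma^2\|\delta U\|^2$.
\end{proof}

The iteration is $U^{i+1}=U^i+\gamma_i\,\delta U^i$. We call a run \emph{admissible} if, for some $\gamma_*>0$ and all $i$,
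\[
\gamma_*\le\gamma_i\le1,\qquad J(U^{i+1})\le J(U^i)-\tfrac14\gamma_i\Delta_i .
\]
By Lemma \ref{l:desc}, every fixed learning rate in $(0,1/\Lambda]$ is admissible. So is backtracking from $1$ by halving, with $\gamma_*=1/(2\Lambda)$. Every admissible run satisfies
\begin{equation}\label{e:dec}
J(U^i)-J(U^{i+1})\ge\max\Big\{\frac{\gamma_*}{4\Lambda}\|\nabla J(U^i)\|^2,\ \frac14\|U^{i+1}-U^i\|^2\Big\}.
\end{equation}
Since $J$ is bounded below, $\nabla J(U^i)\to0$. All of this applies to $j$ as well.

\section{Girsanov's Theorem and the Backward Value Equation}

In this section $\sigma>0$. A \emph{basis} is a filtered probability space satisfying the usual conditions, with a pair $(W,W')$ that is Wiener for its filtration. The cost and formula \eqref{e:grad} make sense on every basis, for controls adapted to that filtration. Call a control $b$ \emph{bounded} if $\int_T|b_t|^2\rd t$ is essentially bounded. For such $b$, the variable
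\[
\cE(b;W)=\exp\Big(\int_T\ip{b}{\mathrm dW}-\tfrac12\int_T|b|^2\rd t\Big)
\]
has mean one and moments of all positive and negative orders. By Girsanov's theorem \cite[Section 10.2]{dpz}, $(W-\int_0^\cdot b\rd s,\,W')$ is a Wiener pair under $\cE(b;W)\Pb$.

The first identity below is the fundamental relation of the backward equation approach to control, see \cite{ft}, and \cite{dft} for boundary noise. The second expresses the optimal feedback through the pathwise gradient of the \emph{nominal} trajectory.

\begin{prop}\label{p:value}
Let $\sigma>0$. There is a number $V_0$ with the following property. On every basis, and for every bounded control $U$, there is a control $v$ with $|v_t|\le M(t)$ such that
\begin{equation}\label{e:fund}
J(U)=V_0+\tfrac12\|U-v\|^2,\qquad v_t=-\E^{\Qb}\big[\Psi_t(z^U)\,\big|\,\cF_t\big],
\end{equation}
where $\Qb=\cE\big((v-U)/\sigma;W\big)\Pb$.
\end{prop}

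\begin{proof}
\emph{Step 1: the backward equation.} Put $Y=W+\sigma^{-1}\int_0^\cdot U\rd s$ and $\Pb^0=\cE(-U/\sigma;W)\Pb$. Under $\Pb^0$ the pair $(Y,W')$ is Wiener, and
\[
z^U(t)=S(t)X_0+\sigma\int_0^tS(t-s)B\rd Y_s+\zeta'(t).
\]
Thus $G(z^U)$ is a fixed square integrable functional of $(Y,W')$. Let $R=M+1$ and
\[
h(t,q)=\min_{|u|\le R(t)}\big\{\tfrac12|u|^2+\ip qu\big\}.
\]
This function vanishes at $q=0$ and is $R(t)$-Lipschitz in $q$. By the existence and uniqueness theorem for backward stochastic equations with Lipschitz generator \cite{pp,ft}, there are a unique number $V_0$ and unique processes $Z,Z'$, adapted to $(Y,W')$ and square integrable under $\Pb^0$, such that
\begin{equation}\label{e:bsde}
G(z^U)=V_0-\int_Th(t,Z_t)\rd t+\sigma\int_T\ip{Z}{\mathrm dY}+\int_T\ip{Z'}{\mathrm dW'} .
\end{equation}
It is enough here that $R\in L^2(T)$. Indeed, by the It\^o isometry and Cauchy--Schwarz, the Picard map for $Z$ is a contraction on each interval with $\int R^2<\sigma^2$, and one works backward through finitely many such intervals. The solution is again a fixed functional of $(Y,W')$. So $V_0$ and the $\Pb^0$-law of $(Y,W',Z)$ depend neither on the basis nor on $U$.

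Since $\mathrm d\Pb/\mathrm d\Pb^0\in L^2(\Pb^0)$, we have $\E\big(\int_T(|Z|^2+|Z'|^2)\rd t\big)^{1/2}<\infty$. By the Burkholder--Davis--Gundy inequality, the integrals of $Z$ against $W$ and of $Z'$ against $W'$ have mean zero under $\Pb$. Substituting $\sigma\rd Y=U\rd t+\sigma\rd W$ in \eqref{e:bsde} gives
\begin{equation}\label{e:rel}
J(U)=V_0+\E\int_T\Big(\tfrac12|U_t|^2+\ip{Z_t}{U_t}-h(t,Z_t)\Big)\rd t .
\end{equation}
In particular, on every basis, every control with $|U_t|\le R(t)$ costs at least $V_0$.

\emph{Step 2: the constraint is inactive.} Let $v_t$ be the minimizer in $h(t,Z_t)$, that is, the projection of $-Z_t$ onto the ball of radius $R(t)$. Define
\[
\Qb=\cE(v/\sigma;Y)\Pb^0=\cE\big((v-U)/\sigma;W\big)\Pb,\qquad \tilde W=Y-\sigma^{-1}\int_0^\cdot v\rd s .
\]
With the same filtration, $\Qb$ and $(\tilde W,W')$ form a basis. Step 1, applied to the control $v$ on this basis, produces the same $Y$ and $\Pb^0$. It therefore produces the same path $z^U$ and the same $Z$. By \eqref{e:rel}, the cost of $v$ on this basis is $V_0$. So $v$ minimizes that cost over the convex set of controls with $|u_t|\le R(t)$.

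Put $\bar\Psi_t=\E^\Qb[\Psi_t(z^U)|\cF_t]$. By \eqref{e:grad}, every $u$ in this convex set satisfies
\[
\E^\Qb\int_T\ip{v_t+\bar\Psi_t}{u_t-v_t}\rd t\ge0 .
\]
The choice $u=-\bar\Psi$ is allowed by \eqref{e:M}, and gives $v=-\bar\Psi$. Hence $|v_t|\le M(t)<R(t)$. It follows that $v=-Z$ and $h(t,Z_t)=-\frac12|Z_t|^2$, which turns \eqref{e:rel} into the first identity of \eqref{e:fund}.
\end{proof}

\section{Recovering Standard Results}\label{s:rec}

\subsection{The Backward and Forward Passes of STDDP}

Write $\mathcal A=A+F_X$ and $Q_U=U+B^*\hat V_X$. In our notation, the noise-free backward equations of \cite{evans} are
\begin{align*}
-\tfrac{\mathrm d}{\mathrm dt}\hat V_X&=L_X+\mathcal A^*\hat V_X-\hat V_{XX}BQ_U,&\hat V_X(t_f)&=\phi_X,\\
-\tfrac{\mathrm d}{\mathrm dt}\hat V_{XX}&=\hat L_{XX}+\mathcal A^*\hat V_{XX}+\hat V_{XX}\mathcal A-\hat V_{XX}BB^*\hat V_{XX},&\hat V_{XX}(t_f)&=\hat\phi_{XX}.
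\end{align*}
Suppose that they have a solution regular enough for the product rule. Integrating the time derivative of $\ip{\hat V_X}{y}+\frac12\ip{y}{\hat V_{XX}y}$ gives the classical completion of squares
\[
\mathcal Q(u)=\tfrac12\|u+Q_U+B^*\hat V_{XX}y\|^2-\tfrac12\|Q_U\|^2 .
\]
So the forward pass $\delta U=-Q_U-B^*\hat V_{XX}\delta X$ of \cite{evans} returns the minimizer of \eqref{e:lq}, and $\Delta=\|Q_U\|^2$. Lemma \ref{l:desc} is then Theorem 8.1 of \cite{evans} for our class, with the leading term identified and the remainder bounded.

With noise, the two backward equations acquire martingale terms, as in \cite{gt}. The computation is unchanged, because $y$ has no martingale part. Our proofs use only the definition \eqref{e:lq}, so they need no regularity of the backward pass.

\subsection{The Path Integral Formula}

Let $\sigma>0$ and $\Sigma=0$. Then $Z'=0$, and \eqref{e:bsde} with $h=-\frac12|Z|^2$ reads
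\begin{equation}\label{e:pi}
\frac{\mathrm d\Qb}{\mathrm d\Pb^0}=e^{-(G(z^U)-V_0)/\sigma^2},\qquad\text{so that}\qquad V_0=-\sigma^2\log\E\,e^{-G(z^0)/\sigma^2},
\end{equation}
where $z^0$ is the uncontrolled path. Together with $V_0=J^*$, proved next, this is the Bou\'e--Dupuis formula \cite{bd}.

\section{Continuous-Time Convergence Analysis}

Noise is known to restore uniqueness in optimality systems. Delarue \cite{delarue} proved unique solvability of nondegenerate forward-backward equations in finite dimensions on any horizon. Domingo-Enrich et al.\ \cite{am} show that the only critical feedback law of their adjoint matching objective is optimal, and \"Ust\"unel \cite{ust} studied the minimizers in the Bou\'e--Dupuis formula on Wiener space. Uniqueness of a stationary point does not by itself give convergence here. The iterates are only approximately stationary, and the compactness of $\cK$ is lost for random controls.

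We prove instead a global inequality of Polyak's type \cite{polyak}. By \eqref{e:grad} and \eqref{e:fund}, the current gradient and the optimal feedback average the same bounded variable under two measures. The relative entropy of these measures after time $t$ is proportional to the suboptimality after time $t$. This closes an estimate that runs backward from $t_f$. Girsanov's theorem, Pinsker's inequality and Gronwall's lemma are combined in a similar way, forward in time, for McKean--Vlasov equations in \cite{lacker}.

\begin{theorem}\label{t:pl}
Suppose that Assumptions \ref{a:dyn} and \ref{a:cost} hold and $\sigma>0$. Put $a=m^2/\sigma^2$. Then for every $U\in\cU$,
\begin{equation}\label{e:pl}
J(U)-J^*\le C_\sigma\|\nabla J(U)\|^2,\qquad C_\sigma=\tfrac12(1+a)\,e^{1+a}.
\end{equation}
\end{theorem}

\begin{proof}
First let $U$ be bounded. Take $v$ and $\Qb$ from Proposition \ref{p:value}, and write $\xi=U-v$, $g=\nabla J(U)$ and $\Psi=\Psi(z^U)$. Given $\cF_t$, the conditional density of $\Qb$ with respect to $\Pb$ is
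\[
\rho_t=\exp\Big(-\frac1\sigma\int_t^{t_f}\ip{\xi}{\mathrm dW}-\frac1{2\sigma^2}\int_t^{t_f}|\xi|^2\rd s\Big).
\]
By Bayes' rule, \eqref{e:fund} and \eqref{e:grad}, for almost every $t$,
\[
\xi_t=U_t+\E_t[\rho_t\Psi_t]=g_t+\E_t\big[(\rho_t-1)\Psi_t\big].
\]
Pinsker's inequality says that $(\E|\rho-1|)^2\le2\E[-\log\rho]$ for a positive variable $\rho$ of mean one. Applied to the conditional law of $\rho_t$, together with \eqref{e:M}, it gives
\[
|\xi_t-g_t|^2\le M(t)^2\big(\E_t|\rho_t-1|\big)^2\le\frac{M(t)^2}{\sigma^2}\,\E_t\int_t^{t_f}|\xi_s|^2\rd s .
\]
Let $\Theta(t)=\E\int_t^{t_f}|\xi_s|^2\rd s$. Since $|\xi_t|^2\le(1+a)|g_t|^2+(1+a^{-1})|\xi_t-g_t|^2$, we obtain
\[
-\Theta'(t)\le(1+a)\,\E|g_t|^2+(1+a^{-1})\frac{M(t)^2}{\sigma^2}\,\Theta(t),\qquad\Theta(t_f)=0 .
\]
The coefficient of $\Theta$ has integral $1+a$ over $T$. Gronwall's lemma gives $\|\xi\|^2\le(1+a)e^{1+a}\|g\|^2$, and \eqref{e:fund} yields
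\[
0\le J(U)-V_0\le C_\sigma\|\nabla J(U)\|^2 .
\]
Bounded controls are dense in $\cU$, by stopping, and $J$ and $\nabla J$ are continuous. So these inequalities hold on all of $\cU$. The gradient tends to zero along any admissible run, so $V_0=J^*$.
\end{proof}

Without noise, the same backward propagation works if the value functional has no concave kinks. In finite dimensions, the link between such kinks and non-unique extremals is classical \cite{bf,cs}.

\begin{prop}\label{p:semi}
In the noise-free problem, suppose that $V(t,\cdot)+\frac\ell2|\cdot|^2$ is convex for some $\ell\ge0$ and all $t\in T$. Then there is $C_V\ge1$ such that $j(U)-j^*\le C_V\|\nabla j(U)\|^2$ for all $U\in L^2(T;\Ub)$, and $j$ has at most one minimizer.
\end{prop}
\begin{proof}
See Section \ref{S2} of the Supplementary Information.
\end{proof}

In \cite{evans} the value functional is assumed to be differentiable almost everywhere, with $V_{XX}$ positive definite. If those assumptions hold at every state, Proposition \ref{p:semi} applies with $\ell=0$.

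\begin{theorem}\label{t:main}
Under Assumptions \ref{a:dyn} and \ref{a:cost}, consider an admissible STDDP run from any initial control.
\begin{enumerate}
\item[(a)] If $\sigma>0$, then $J$ has a unique minimizer $U^*\in\cU$. With $\kappa=\gamma_*/(4\Lambda C_\sigma)$,
\[
J(U^i)-J^*\le(1-\kappa)^i\big(J(U^0)-J^*\big),\qquad
\|U^i-U^*\|^2\le\frac{16}{\kappa^2}(1-\kappa)^i\big(J(U^0)-J^*\big).
\]
Almost surely, the controls converge in $L^2(T;\Ub)$ and the states converge in $C(T;\Hb)$.
\item[(b)] In the noise-free problem, the iterates are precompact in $L^2(T;\Ub)$ and every cluster point is stationary.
\item[(c)] In the noise-free problem, under the hypothesis of Proposition \ref{p:semi}, the conclusions of (a) hold for $j$, with $C_V$ in place of $C_\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $d_i=J(U^i)-J^*$. By \eqref{e:dec} and \eqref{e:pl}, $d_i-d_{i+1}\ge\kappa d_i$, which is the first estimate. Also $\|U^{i+1}-U^i\|\le2\sqrt{d_i}$. Summing this geometric series, with $1-\sqrt{1-\kappa}\ge\kappa/2$, gives a limit $U^*$ and the second estimate. By continuity $J(U^*)=J^*$. Since $\sum_i\|U^i-U^*\|^2<\infty$, the controls converge almost surely, and Lemma \ref{l:exp} gives convergence of the states.

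For uniqueness we pass through uniqueness in law, as in \cite{cherny}. Any minimizer $U$ is bounded, by \eqref{e:grad} and \eqref{e:M}. In Proposition \ref{p:value} it therefore has $U=v=-Z$, so that
\[
\Pb=\cE(-Z/\sigma;Y)\Pb^0,\qquad W=Y+\sigma^{-1}\int_0^\cdot Z\rd s .
\]
Thus the $\Pb$-law of $(U,W,W')$ is determined by the $\Pb^0$-law of $(Y,W',Z)$, and is the same for all minimizers. Each element of $\cU$ is a measurable function of $(W,W')$, so all minimizers coincide.

(b) The iterates are bounded by \eqref{e:coer}. Since $\cK$ is compact, the paths $z^{U^i}$ are precompact in $\cX$. Now $U^i=\nabla j(U^i)-\Psi(z^{U^i})$, where $\Psi$ is continuous and $\nabla j(U^i)\to0$. Both claims follow.

(c) Repeat the first paragraph of (a), using Proposition \ref{p:semi}.
\end{proof}

\begin{remark}
Corollary 8.1 of \cite{evans} infers convergence of the whole sequence from $\delta U^i\to0$. That inference needs a further argument. Parts (a) and (c) supply one under their hypotheses. In (b) we claim only convergence along subsequences.
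\end{remark}

As $\sigma\to0$ with $\gamma_*$ fixed, part (a) divides the gap by four within $\exp((1+o(1))m^2/\sigma^2)$ iterations. The next result shows that this exponent is optimal within a factor of two.

\begin{theorem}\label{t:lower}
For each $c\in(0,\frac12)$ there is a scalar problem satisfying Assumptions \ref{a:dyn} and \ref{a:cost}, with $m=1$ and $\Sigma=0$, that has the following property. For every sufficiently small $\sigma>0$ there is a non-optimal $U^0$ from which every admissible run needs at least $e^{c/\sigma^2}$ iterations to divide the optimality gap by four.
\end{theorem}
\begin{proof}
See Section \ref{S3} of the Supplementary Information.
\end{proof}

\section{STDDP Algorithm with Vanishing Noise}

If the plant is deterministic, actuator noise can be added to the model and then withdrawn. Let $\Sigma=0$, and write $J_\sigma$ for the cost at intensity $\sigma$. Keep one Wiener process $W$ throughout. At iteration $i$:
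\begin{enumerate}
\item set $\sigma_i^2=2m^2/\log(i+2)$, and solve \eqref{e:dyn} with control $U^i$ and intensity $\sigma_i$;
\item compute the minimizer $\delta U^i$ of \eqref{e:lq};
\item set $U^{i+1}=U^i+\gamma\,\delta U^i$, with a fixed $\gamma\in(0,1/\Lambda]$.
\end{enumerate}
The logarithmic schedule is that of simulated annealing \cite{chs}. Here, however, the noise runs in physical time and is not redrawn between iterations. Each sample path of $U^i$ is an open-loop control for the deterministic plant.

\begin{corollary}\label{c:anneal}
Under Assumptions \ref{a:dyn} and \ref{a:cost}, for every $U^0\in\cU$ these iterates satisfy
\[
0\le\E\,j(U^n)-j^*=O\big((\log n)^{-1/2}\big).
\]
The set of global minimizers of $j$ is nonempty, and the $L^2(T;\Ub)$-distance from $U^n$ to it tends to zero in probability.
\end{corollary}

\begin{proof}
Since $G$ is Lipschitz and $\E\|\zeta\|_\cX<\infty$, there is $C_1$ with $|J_\sigma(U)-J_{\sigma'}(U)|\le C_1|\sigma-\sigma'|$ for all $U$. Moreover $J_0(U)=\E j(U)$, so $\inf J_0=j^*$. Put $d_i=J_{\sigma_i}(U^i)-\inf J_{\sigma_i}$. Then \eqref{e:dec} and \eqref{e:pl} give
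\[
d_{i+1}\le(1-\kappa_i)d_i+2C_1(\sigma_i-\sigma_{i+1}),\qquad\kappa_i=\frac{\gamma}{4\Lambda C_{\sigma_i}}\ge c\,(i+2)^{-2/3},
\]
for some $c>0$. In particular $d_i\le d_0+2C_1\sigma_0$. Iterating from $k=\lfloor n/2\rfloor$ to $n$ gives $d_n\le e^{-c'n^{1/3}}d_k+2C_1\sigma_k=O(\sigma_n)$, with $c'>0$. Hence $\E j(U^n)-j^*\le d_n+2C_1\sigma_n=O(\sigma_n)$.

A minimizing sequence of $j$ is bounded, so it has a weakly convergent subsequence. The state costs converge along it because $\cK$ is compact. The weak limit is therefore a minimizer and the norms converge, so the convergence is strong. Thus $j-j^*$ is bounded away from zero at any fixed positive distance from the minimizers. Markov's inequality finishes the proof.
\end{proof}

\section{Examples}\label{s:ex}

\emph{Distributed control.} On $D=(0,1)$ with Dirichlet conditions, take $\Hb=L^2(D)$, $A=\epsilon\partial_{xx}$ and $F(X)=-\partial_xf(X)+f_0(X)$. Suppose that $f'$ and $f_0'$ are bounded and Lipschitz. Then $X\mapsto f(X)$ and $X\mapsto f_0(X)$ have bounded Lipschitz derivatives as maps from $L^2$ to $L^1$. The heat kernel bounds
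\[
\|S(r)\|_{L^1\to L^2}\le Cr^{-1/4},\qquad\|S(r)\partial_x\|_{L^1\to L^2}\le Cr^{-3/4}
\]
give Assumption \ref{a:dyn}(ii) with $\beta=\frac34$. With $\Sigma=0$, part (i) holds with $\theta=0$ for finitely many actuators, and with $\theta=\frac14$ for $B=I$.

\emph{Boundary control.} Take $f=0$ and Neumann conditions, with the control acting on the flux at an endpoint. Then $B$ is a multiple of a Dirac mass and $|S(r)B|\le Cr^{-1/4}$, so $\theta=\frac14$. A single noisy boundary actuator thus suffices for Theorem \ref{t:main}(a).

\emph{The heat and Burgers tasks of \cite{evans}.} These have quadratic tracking costs, and the Burgers flux is quadratic, so our global bounds fail. For the noise-free problem this is harmless. With bounded initial data and finitely many bounded actuator profiles, the maximum principle bounds the state uniformly over the ball $\frac12\|U\|^2\le j(0)$. Modify the flux and the state costs outside this range, so that the assumptions hold and the costs stay nonnegative. The original and modified total costs agree on the ball, and both exceed $j(0)$ outside it. They therefore have the same global minimizers, which the algorithm of Corollary \ref{c:anneal} approaches.

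\emph{Why the noise must reach the actuators.} In the scalar problem of Section \ref{S3} with $\sigma=0$, the control $U=0$ is stationary but not optimal. This remains true if an uncoupled noisy component is appended to the state.

\section{Discussion \& Conclusion}

For Lipschitz semilinear fields with linear actuation and a quadratic control cost, we have strengthened convergence of STDDP to a stationary control into linear convergence to the global minimizer. This holds under any positive amount of actuator noise, and without noise if the value functional is semiconvex. In the noisy case the rate can be bounded in terms of $C_0,\beta,\theta,t_f,\sigma$ and $\gamma_*$ alone. It is therefore shared by all spatial discretizations that obey the same bounds. Inequality \eqref{e:pl} also certifies the suboptimality of any control from its gradient.

The results count exact iterations. With noise, each iteration involves conditional expectations, and we do not bound the cost of computing them. We do not cover nonlinear dependence on the control, Dirichlet boundary control, or the noisy Burgers problem without truncation. The best exponent, between $\frac12m^2$ and $m^2$, remains open. Finally, the initial gap in Theorem \ref{t:lower} is exponentially small, so that theorem does not exclude reaching a fixed accuracy in a number of iterations polynomial in $1/\sigma$.

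\newpage
\section*{Supplementary Information}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

\section{Proof of Lemma \ref{l:exp}}\label{S1}

\begin{proof}
Let $\mathcal N(X)(t)=\int_0^tS(t-s)F(s,X(s))\rd s$. Removing the range $s>t-\varepsilon$ from the integrals changes $\mathcal N(X)$ by $O(\varepsilon^{1-\beta})$ and $\cK u$ by $O(\varepsilon^{1/2-\theta}\|u\|)$, uniformly in $t$. The truncated integrals are continuous in $t$, by strong continuity of $S$. So $\mathcal N$ and $\cK$ take values in $\cX$.

(i) By Assumption \ref{a:dyn}, $\mathcal N$ has a bounded Lipschitz derivative. In the equivalent norm $\sup_te^{-\lambda t}|X(t)|$,
\[
\|D\mathcal N\|\le C_0\int_0^\infty r^{-\beta}e^{-\lambda r}\rd r\le\tfrac12
\]
for large $\lambda$. Hence $\mathbf X=(I-\mathcal N)^{-1}$ exists, and its derivative $(I-D\mathcal N(\mathbf X))^{-1}$ is bounded and Lipschitz. The claim for $G$ follows from the chain rule and Assumption \ref{a:cost}.

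(ii) On $[\varepsilon,t_f]$ the kernel $S(r)B=S(r-\varepsilon)S(\varepsilon)B$ is norm continuous and its values are compact operators. By the Arzel\`a--Ascoli theorem the truncated operator is compact, and so is its norm limit $\cK$. The bound on short intervals follows from Cauchy--Schwarz.

(iii) Let $y=D\mathbf X(z)\cK u$ and $k_\alpha(r)=C_0r^{-\alpha}$. Then $|y|\le k_\beta*|y|+k_\theta*|u|$, where $*$ is convolution on $[0,t]$. Iterating gives $|y|\le\sum_{n\ge0}k_\beta^{*n}*k_\theta*|u|$. By the Beta integral,
\[
\sum_{n\ge0}(k_\beta^{*n}*k_\theta)(r)=\sum_{n\ge0}\frac{C_0^{n+1}\,\Gamma(1-\beta)^n\,\Gamma(1-\theta)}{\Gamma\big(n(1-\beta)+1-\theta\big)}\,r^{n(1-\beta)-\theta}\le Cr^{-\theta}.
\]
Therefore
\[
|\ip{\Psi(z)}{u}|\le C_0|y(t_f)|+C_0\int_T|y|\rd t\le C\int_T(t_f-s)^{-\theta}|u_s|\rd s .
\]
Since $u$ is arbitrary, (iii) follows.
\end{proof}

\section{Proof of Proposition \ref{p:semi}}\label{S2}

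\begin{proof}
Let $t_k=k\tau$ with $\tau=t_f/n$, where $n$ is chosen below. Fix $U$, let $g_k$ be the restriction of $\nabla j(U)$ to $I_k=[t_k,t_{k+1}]$, and put
\[
b_k=j(U)-\inf\{j(U'):U'=U\text{ on }[0,t_k]\}.
\]
Then $b_0=j(U)-j^*$ and $b_n=0$. For $u$ supported in $I_k$, let $X^u$ be the state driven by $U+u$. Let $w(u)$ be the infimum of $j$ over controls equal to $U+u$ on $[0,t_{k+1}]$. By the semigroup property,
\[
w(u)=\int_0^{t_{k+1}}\Big(L(t,X^u(t))+\tfrac12|U_t+u_t|^2\Big)\rd t+V\big(t_{k+1},X^u(t_{k+1})\big).
\]
By definition, $w(u)\le j(U+u)$, $\;j(U)-w(0)=b_{k+1}$ and $j(U)-\inf w=b_k$.

By Lemma \ref{l:exp}, the derivative of $u\mapsto X^u\in\cX$ is bounded by $\varepsilon$ and is $\varepsilon^2$-Lipschitz, where $\varepsilon=C\tau^{1/2-\theta}$. The same lemma on $[t,t_f]$ shows that $V(t,\cdot)$ is an infimum of uniformly Lipschitz functions, and so is Lipschitz uniformly in $t$.

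Let $\varphi$ be $C$-Lipschitz with $\varphi+\frac\ell2|\cdot|^2$ convex. At each $x$ there is $p$, with $|p|\le C$, such that $\varphi(x')\ge\varphi(x)+\ip p{x'-x}-\frac\ell2|x'-x|^2$ for all $x'$. Inserting the Taylor expansion of $X^u(t)$ shows that $\varphi(X^u(t))+\frac12(C+\ell)\varepsilon^2\|u\|^2$ is convex in $u$. Apply this to $V$, and to $L$ with $C_0$ in place of $\ell$. We can then fix $n$, independently of $U$ and $k$, so that the continuous function $w(u)-\frac14\|u\|^2$ is convex.

Consequently there is $s$ with $w(u)\ge w(0)+\ip su+\frac14\|u\|^2$ for all $u$. Minimizing over $u$ gives
\[
b_k-b_{k+1}=w(0)-\inf w\le\|s\|^2 .
\]
On the other hand,
\[
w(0)+\ip su\le j(U+u)\le j(U)+\ip{g_k}u+\tfrac\Lambda2\|u\|^2 .
\]
The choice $u=(s-g_k)/\Lambda$ gives $\|s-g_k\|^2\le2\Lambda b_{k+1}$. Hence $b_k\le(1+4\Lambda)b_{k+1}+2\|g_k\|^2$, and backward induction gives the inequality with $C_V=2(1+4\Lambda)^n$.

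Finally, let $U$ and $U'$ be minimizers that agree on $[0,t_k]$. Then both $0$ and $(U'-U)\mathbf 1_{I_k}$ minimize the strictly convex function $w$. So $U=U'$ on $I_k$, and by induction on all of $T$.
\end{proof}

\section{Proof of Theorem \ref{t:lower}}\label{S3}

\begin{proof}
We slightly unbalance two symmetric wells. Restoring the balance gains very little cost but moves some sample paths a long way. The comparison of distance with dissipated cost follows the idea of \cite{ov}.

Let $\delta=(\frac12-c)/4$. Take $\Hb=\Ub=\mathbb R$, $t_f=1$, and
\[
\mathrm dX=U\rd t+\sigma\rd W,\qquad X_0=0,\qquad L=0,\qquad\phi(x)=-\sqrt{x^2+\delta^2}.
\]
This equation also governs the total heat in a rod with one controlled flux and one insulated end. Since $\Psi_t=\phi'(X(1))$, we may take $M=1$, so $m=1$.

Let $\nu$ be the probability measure with density proportional to $e^{-f/\sigma^2}$, where $f(x)=\phi(x)+x^2/2$. For $\sigma<1$ we have $f\ge-3\delta$ on $[-2\delta,2\delta]$ and $f\le-\frac12+\frac{\sigma^2}2$ on $[1-\sigma,1+\sigma]$. Hence, as $\sigma\to0$,
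\[
p:=\nu([-2\delta,2\delta])\le\frac{4\delta}\sigma\,e^{-(1/2-3\delta)/\sigma^2}=o(\eta),\qquad\text{where }\eta:=e^{-c/\sigma^2}.
\]

Choose a smooth odd function $\chi$ with $|\chi|\le1$ and $\chi(x)=1$ for $x\ge\delta$. Let $\lambda(\tau)=\log\int e^{\tau\chi}\rd\nu$. Then $\lambda(0)=\lambda'(0)=0$, and $\lambda''(\tau)\in(0,1]$ is the variance of $\chi$ under $\nu_\tau=e^{\tau\chi-\lambda(\tau)}\nu$. For $\tau\in[0,\eta]$ this variance is at least $1-e^{2\eta}p-\eta^2$. So $\lambda'(\eta)\ge\frac34\eta$ for small $\sigma$.

By \eqref{e:pi}, the problem with terminal cost $\phi-\sigma^2\tau\chi$ has optimal value $J^*-\sigma^2\lambda(\tau)$. Therefore every control satisfies
\begin{equation}\label{e:dual}
\tau\,\E\chi(X(1))\le\frac{J(U)-J^*}{\sigma^2}+\lambda(\tau).
\end{equation}
Let $U^0$ be the minimizer of the tilted problem with $\tau=\eta$, which exists by Theorem \ref{t:main}. For a minimizer we have $\Pb=\Qb$, so by \eqref{e:pi} its terminal state $X^0(1)$ has law $\nu_\eta$. It attains equality in \eqref{e:dual} at $\tau=\eta$. Thus
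\[
\E\chi(X^0(1))=\lambda'(\eta)\ge\tfrac34\eta,\qquad
d_0:=J(U^0)-J^*=\sigma^2\big(\eta\lambda'(\eta)-\lambda(\eta)\big)\in\big(0,\tfrac12\sigma^2\eta^2\big].
\]

Suppose that an admissible run for $J$ reaches $J(U^n)-J^*\le d_0/4$. Using \eqref{e:dual} with $\tau=\eta/2$, and $\lambda(\tau)\le\tau^2/2$, we get $\E\chi(X^n(1))\le\eta/2$. The values $\chi(X^0(1))$ and $\chi(X^n(1))$ agree unless $|X^0(1)|\le2\delta$ or $|X^n(1)-X^0(1)|\ge\delta$. By Chebyshev's inequality,
\[
\frac\eta4\le2e^{2\eta}p+\frac2{\delta^2}\,\E|X^n(1)-X^0(1)|^2\le o(\eta)+\frac2{\delta^2}\|U^n-U^0\|^2 .
\]
So $\|U^n-U^0\|^2\ge\delta^2\eta/10$ for small $\sigma$. On the other hand, Cauchy--Schwarz and \eqref{e:dec} give
\[
\|U^n-U^0\|^2\le n\sum_{i<n}\|U^{i+1}-U^i\|^2\le4nd_0\le2n\sigma^2\eta^2 .
\]
Hence $n\ge\delta^2/(20\sigma^2\eta)\ge e^{c/\sigma^2}$ for all sufficiently small $\sigma$.
\end{proof}

\end{document}
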